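# The Worst-Case Rate of Rank-One Matrix Completion at Bounded Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rank-one completion methods add one outer product at a time. For a fully observed matrix of rank $r$, the best outer product removes at least a fraction $1/r$ of the squared norm. With missing entries, the general guarantee is only $1/m$, where $m$ is the smaller dimension. We show that this bound is nearly optimal even at bounded rank. For every $\varepsilon>0$ and $s$, there are incomplete matrices, of rank independent of $m$, on which no rank-$s$ matrix removes more than a fraction $m^{-1+\varepsilon}$. Consequently, adaptive rank-one matrix completion with globally optimal steps can make almost no progress for almost $m$ iterations on data of bounded rank plus vanishing noise. The polynomial loss begins exactly at rank three, and on almost every mask the loss is only polylogarithmic, for all matrices at once. The construction also gives polytopes of bounded dimension with $m$ vertices and extension complexity at least $m^{1-\varepsilon}$.**

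***Index Terms*—Matrix completion, rank-one approximation, convergence rate, Eckart–Young theorem, nonnegative rank**

## I. Introduction

Matrix completion fits a low-rank model to a partially observed matrix. It is used in recommendation, remote sensing and image inpainting. In these applications the rank is seldom known, and the set of observed positions, called the mask, need not be random.

Nuclear norm minimization [3] and nonconvex iterations are well understood when an incoherent matrix is fixed before a random mask is drawn. Both now attain the optimal sample size [4]–[6]. Without incoherence, most rows and columns can still be recovered [7]. For arbitrary masks, several versions of the problem remain NP-hard when the output rank is relaxed [12].

Another family of methods builds the estimate from successive outer products. Orthogonal rank-one matrix pursuit [2] takes them from the leading singular vectors of the residual. Adaptive rank-one matrix completion (AROMC), due to Wang, Li, So and Zoubir [1], uses a stronger step. It optimizes the new basis vector on the observed entries and refits every weight vector. Neither method needs the rank, and both converge linearly on arbitrary masks. However, the contraction factor for the squared residual in [2] is $1-1/m$ for an $m\times n$ matrix with $m\le n$, and Theorem 1 of [1] only states that its factor is below one. These guarantees do not improve when the data have low rank.

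The reason to expect an improvement is the Eckart–Young theorem, on which the analysis in [1] draws: a complete matrix of low rank has a large rank-one component. In this paper, we ask how much of this property survives when entries are missing. The question concerns the existence of a good outer product, so a negative answer applies to every way of computing one. Our contributions are the following:

1) We prove that the fraction $1/m$ is optimal up to a factor $m^{\varepsilon}$ for matrices of bounded rank, even if any fixed number of outer products are optimized jointly. This yields nearly maximal iteration counts for AROMC and for deflation.
2) We show that polynomial loss occurs at rank three. The loss is polylogarithmic at rank two on every mask, and at every rank on almost every mask, without incoherence.
3) We deduce that a nonnegative matrix of bounded rank with $m$ rows can require $m^{1-\varepsilon}$ nonnegative outer products.

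Section II fixes notation and reviews related results. Section III presents the construction, and Section IV analyzes it. Section V treats nonnegative outer products, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Write $[m]=\{1,\dots,m\}$. For a mask $\Omega\subseteq[m]\times[n]$, let $\langle A,B\rangle_\Omega=\sum_{(i,j)\in\Omega}A_{ij}B_{ij}$, with seminorm $\|\cdot\|_\Omega$. We call $\|A\|_\Omega^2$ the energy of $A$. For vectors and $I\subseteq[m]$, the symbols $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ are defined likewise. The set of observed rows in column $j$ is $I_j$. We put $0/0=0$.

The letters $c,C$ denote positive constants that may change between occurrences. In statements and proofs concerning Algorithm 1, they depend only on $\varepsilon$ and $s$, and $m$ is sufficiently large. Elsewhere they are absolute.

### B. Related Works

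Given data $Y$, iteration $p$ of AROMC keeps $u_1,\dots,u_{p-1}$ fixed and addresses

$$\min_{u_p,\,v_1,\dots,v_p}\Big\|Y-\sum_{i=1}^p u_iv_i^T\Big\|_\Omega^2. \tag{1}$$

We write $R_p$ for the residual after $p$ iterations, with $R_0=Y$. By *deflation* we mean any scheme $R_p=R_{p-1}-Z_p$ in which each term is optimally scaled, so that $\langle R_p,Z_p\rangle_\Omega=0$.

Define the *rank-$s$ gain*

$$G_s(Y)=\|Y\|_\Omega^2-\inf_{\operatorname{rank}M\le s}\|Y-M\|_\Omega^2 .$$

Optimizing the scale of $M$, or each of its columns separately, gives

$$G_s(Y)=\sup_{\operatorname{rank}M\le s}\frac{\langle Y,M\rangle_\Omega^2}{\|M\|_\Omega^2}=\sup_{\dim\mathcal U\le s}\ \sum_{j}\ \sup_{u\in\mathcal U}\frac{\langle u,Y_{:,j}\rangle_{I_j}^2}{\|u\|_{I_j}^2}. \tag{2}$$

Fitting the heaviest row shows that $G_1(Y)\ge\|Y\|_\Omega^2/m$. Under full observation, $G_1(Y)\ge\|Y\|_F^2/\operatorname{rank}Y$.

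Earlier rank-dependent guarantees for greedy methods involve restricted strong convexity or the norm of the complete target matrix [8]–[10]. Neither is controlled by the rank and the observed entries. The guarantees of [11] require a mask of low communication complexity.

The closest precedent for our lower bounds is the discrepancy theory of halfspaces [14]. In particular, Hatami, Hosseini and Lovett [13] constructed sign matrices of sign-rank three with polynomially small discrepancy. Discrepancy measures correlation with *bounded* outer products. The factors in (2) are unbounded, and only their observed products are charged.

## III. Proposed Construction

It is convenient to describe an incomplete matrix by one random column.

**Lemma 1.** *Let $(x,I)$ be a random pair, where $x$ is bounded and lies in a fixed subspace of $\mathbb R^m$ of dimension at most $r$, and $I\subseteq[m]$ takes at most $N$ values. There are a matrix $X$ of rank at most $r$, with at most $rN$ columns, and a mask such that, for all $s$,*

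$$\|X\|_\Omega^2=\mathbb E\|x\|_I^2,\qquad G_s(X)=\sup_{\dim\mathcal U\le s}\mathbb E\sup_{u\in\mathcal U}\frac{\langle u,x\rangle_I^2}{\|u\|_I^2}.$$

In Algorithm 1, the rows are points on a sphere of fixed dimension. A column is observed at the points in a thin random slab. Its values come from a polynomial that oscillates across the slab.

---

**Algorithm 1** Construction of a hard incomplete matrix

**Input:** $\varepsilon\in(0,1)$, an integer $s\ge1$, and a large integer $m$.

1. Set $Q=\lceil19/\varepsilon\rceil$, $k=2Q(s+2)$, $q_\ell=Q^{Q-\ell}$ and $d=k(q_0+1)$.
2. Set $w_Q=1$ and $w_\ell=m^{-2/q_\ell}w_{\ell+1}$ for $\ell=Q-1,\dots,0$.
3. Fix unit vectors $a_1,\dots,a_m\in\mathbb R^d$, each at distance at least $m^{-1/q_0}$ from the span of any $k-1$ others.
4. Let $\xi_1,\dots,\xi_Q$ be independent, with a fixed radial $C^\infty$ density that is positive exactly on the open unit ball. Put
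$$g=\tfrac13\sum_{\ell=1}^Qw_\ell\xi_\ell,\qquad h_i=\langle g,a_i\rangle,\qquad S_\ell=\{i:|h_i|\le w_\ell\}.$$
5. Put $I=S_0$ and $x_i=L(h_i/w_0)$ for all $i$, where $L$ is the Legendre polynomial of degree $q_0$.

**Output:** The matrix and mask that Lemma 1 assigns to $(x,I)$.

---

Independent uniform unit vectors satisfy Step 3. Indeed, such a vector is within distance $\sigma$ of a given $(k-1)$-dimensional subspace with probability at most $C\sigma^{d-k+1}$. The total failure probability is therefore at most $Cm^{k-(d-k+1)/q_0}=o(1)$.

Each $x_i$ is the value at $a_i$ of one polynomial of degree $q_0$. Hence the output has rank at most $r=\binom{d+q_0}{q_0}$, which does not depend on $m$. The set $I$ is determined by the position of $g$ relative to $2m$ hyperplanes, so it takes $O(m^d)$ values.

We shall also use

$$w_0\ge m^{-4/Q},\qquad\text{and each }h_i\text{ has density at least }c\text{ on }[-w_1,w_1]. \tag{3}$$

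The first claim follows from $\sum_{\ell<Q}1/q_\ell\le2/Q$. For the second, $\langle\xi_Q,a_i\rangle/3$ has a fixed density that is continuous and positive near zero, while $w_1$ and the other summands of $h_i$ are $o(1)$.

**Remark 1.** Oscillation makes the numerator in (2) small. The difficulty is the denominator: a vector can grow so quickly that each column sees a different small part of it. Appendix F handles this by reduction to discrepancy. That route cannot give a fraction below order $m^{-1/2}$, since random signs attain that discrepancy. The auxiliary slabs $S_1,\dots,S_Q$ let us pass this barrier.

## IV. Theoretical Analysis

We first establish three properties of the random column. We then derive the lower bounds and compare them with the cases where rank-one steps are effective.

### A. Basic Properties

An oscillating sum over one slab has square-root cancellation, measured on the next slab.

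**Proposition 1.** *Let $0\le\ell<Q$. Suppose that $\psi:\mathbb R\to[-1,1]$ vanishes outside $[-w_\ell,w_\ell]$ and is orthogonal to all polynomials of degree below $q_\ell$. For each fixed $z\in\mathbb R^m$, except with probability $Cm^{-2s-4}$,*

$$\Big|\sum_i z_i\psi(h_i)\Big|\le m^{1/Q}\|z\|_{S_{\ell+1}}.$$

Applying this at every scale shows that the innermost slab almost never misses a set that is well represented next to it. Put $\Lambda=m^{4/Q}$.

**Proposition 2.** *For each fixed $A\subseteq[m]$, except with probability $Cm^{-2s-4}$,*

$$|A\cap S_1|\le\max\{\Lambda|A\cap S_0|,\ \Lambda^3\}.$$

The two propositions give cancellation relative to the observed entries alone.

**Proposition 3.** *For each fixed $u\in\mathbb R^m$, except with probability $Cm^{-2s-2}$,*

$$\langle u,x\rangle_I^2\le m^{14/Q}\|u\|_I^2 .$$

### B. Convergence Rate

Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $s\ge1$, there are constants $r,C$ with this property. For all large $m$, there are a matrix $X\in\mathbb R^{m\times n}$ of rank at most $r$, with $m\le n\le m^C$, and a mask such that*

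$$\|X\|_\Omega=1,\qquad G_s(X)\le m^{-1+\varepsilon}.$$

Since $G_1(X)\ge1/m$ for every matrix of unit energy, the limiting exponent $-1$ is optimal. The next theorem turns a small gain into a long delay.

**Theorem 2.** *Let $\|X\|_\Omega=1$ and $G_s(X)\le\gamma$.*

*(a) Every deflation of $X$ by terms of rank at most $s$ has $\|R_p\|_\Omega\ge1-\sqrt{\gamma p}$.*

*(b) Let $Y=\operatorname{diag}(X,\sqrt{2\gamma}\,\mathrm{Id}_P)$, and extend the mask by observing every entry outside the block $X$. In each iteration $p\le P$ of AROMC, problem (1) has a global minimizer. For every sequence of such minimizers,*

$$\|R_p\|_\Omega^2=1+2\gamma(P-p).$$

Take $X$ from Theorem 1 and $P=\lfloor m^{1-2\varepsilon}\rfloor$. A matrix of rank at most $r$ fits $Y$ with squared error at most $2m^{-\varepsilon}$, yet AROMC still has squared error $1$ after $P$ optimal iterations. In comparison, $m+P\le2m$ basis vectors fit arbitrary data of this size exactly.

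**Remark 2.** Theorem 1 also limits rank selection. The optimal squared error for $X$ stays above $1-m^{-1+\varepsilon}$ through rank $s$ and is zero at rank $r$. Thus, even on noiseless data, no fixed number of consecutive small improvements shows that the remaining residual lacks low-rank structure.

### C. Comparison of Ranks and Masks

The rank in Theorem 1 is a large constant. A polynomial loss needs only rank three.

**Theorem 3.** *For every $m$, there are a matrix $X$ with $m$ rows and rank at most three, and a mask, such that $\|X\|_\Omega=1$ and $G_1(X)\le Cm^{-1/4}$.*

In the other direction, consider the inequality

$$\langle R,X\rangle_\Omega^2\le K\,\|X\|_\Omega^2\,G_1(R)\qquad\text{for every matrix }R. \tag{4}$$

Its case $R=X$ says that one outer product can remove a fraction $1/K$ of the energy.

**Theorem 4.** *(a) On every mask, (4) holds for all $X$ of rank at most two, with $K=(36\log_2 2m)^2$.*

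*(b) Let $n\ge\max\{m,3\}$, and observe entries independently with any probability $\rho\in(0,1]$. With probability at least $1-1/n$, (4) holds simultaneously for all $r$ and all $X$ of rank at most $r$, with $K=Cr\log^3n$.*

In (b), the matrix may be coherent and may be chosen after the mask.

**Corollary 1.** *Suppose that $X$ satisfies (4). Run AROMC on any data $Y$, with least squares weight vectors. If iteration $p$ always lowers the squared residual by at least $G_1(R_{p-1})/2$, as any minimizer of (1) does, then*

$$\|R_p\|_\Omega^2\le\|Y-X\|_\Omega^2+\frac{8K}{p}\|Y\|_\Omega^2 .$$

TABLE I: Worst-case fraction of the energy removed by the best outer product

| Mask | Rank | Fraction |
|---|---|---|
| Full | $r\le m$ | $1/r$ |
| Random | $r$ | at least $c/(r\log^3n)$ |
| Arbitrary | $2$ | at least $c/\log^2(2m)$ |
| Arbitrary | $3$ | at most $Cm^{-1/4}$ |
| Arbitrary | $r(\varepsilon)$ | at most $m^{-1+\varepsilon}$ |
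| Arbitrary | unrestricted | $1/m$ |

## V. Application to Nonnegative Outer Products

The extension complexity of a polytope is the least number of facets of a polytope that projects onto it. It equals the least number of nonnegative outer products that sum to its slack matrix [20].

Kwan, Sauermann and Zhao [15] studied how far dimension controls this quantity. They showed that random polytopes of fixed dimension with $m$ vertices have extension complexity of order $\sqrt m$. They also obtained complexity $m^{1-o(1)}$ in the growing dimension $m^{o(1)}$. Proposition 2 gives every exponent below one in fixed dimension.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, there is $D$ such that, for all large $m$, some polytope of dimension at most $D$ with $m$ vertices has extension complexity at least $m^{1-\varepsilon}$. Its slack matrix has rank at most $D+1$ and nonnegative rank at least $m^{1-\varepsilon}$.*

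## VI. Conclusion

Bounded rank alone does not make rank-one completion fast. Its worst-case rate approaches that of unrestricted data, however accurately the subproblems are solved. Rank two and random masks lose only logarithmic factors.

Several questions remain. We have not determined the exact exponent at a given rank $r\ge3$, and the matrices of Theorem 1 have polynomially more columns than rows. The long delay is proved on noiseless data for deflation, but for AROMC it uses a vanishing perturbation.

## Appendix

### A. Proof of Lemma 1

For each value $J$ of $I$, write $\mathbb E[xx^T\mathbf 1_{I=J}]=\sum_{l=1}^r z_lz_l^T$, with all $z_l$ in the given subspace. Make each $z_l$ a column observed on $J$. For fixed $J$ and $\mathcal U$, the quantity $\sup_{u\in\mathcal U}\langle u,x\rangle_J^2/\|u\|_J^2$ is the squared norm of a projection of $x|_J$. It is thus a quadratic form in $x$, as is $\|x\|_J^2$. Both identities now follow, using (2) for the second. ∎

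### B. Proof of Proposition 1

Write $q=q_\ell$. Condition on all the $\xi$'s except $\xi_{\ell+1}$, so that $g=g_0+w_{\ell+1}\xi_{\ell+1}/3$ with $g_0$ fixed. Let $f$ be the conditional density of $g$, and put

$$B=\{i:|\langle g_0,a_i\rangle|\le2w_{\ell+1}/3\}.$$

Since $w_\ell\le w_{\ell+1}/3$, we always have $S_\ell\subseteq B\subseteq S_{\ell+1}$. We may therefore replace $z$ by its restriction to $B$. We claim that, conditionally,

$$\mathbb E\Big(\sum_i z_i\psi(h_i)\Big)^k\le C\|z\|_2^k. \tag{5}$$

Let $\Psi$ be the $q$-fold antiderivative of $\psi$, integrated from $-\infty$. By the vanishing moments, $\Psi$ is supported in $[-w_\ell,w_\ell]$. Also $|\Psi|\le(2w_\ell)^q$.

Consider a tuple $(i_1,\dots,i_k)$, and let $T$ be the set of indices that occur in it exactly once. By Step 3, for each $i\in T$ there is a vector $b_i$, orthogonal to the other vectors $a_{i'}$ of the tuple, with

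$$\langle b_i,a_i\rangle=1,\qquad\|b_i\|\le m^{1/q_0}\le m^{1/q}.$$

Let $F(g)$ be the product $\prod_t\psi(h_{i_t})$ with $\psi$ replaced by $\Psi$ at the indices in $T$. Differentiation along $b_i$ affects only the factor with index $i$. Hence the original product equals $(\prod_{i\in T}\partial_{b_i}^q)F$ in the weak sense. Integration by parts gives

$$\Big|\mathbb E\prod_t\psi(h_{i_t})\Big|\le\|F\|_\infty\Big\|\Big(\prod_{i\in T}\partial_{b_i}^q\Big)f\Big\|_{L^1}\le C\Big(\frac{w_\ell\,m^{1/q}}{w_{\ell+1}}\Big)^{q|T|}=Cm^{-|T|}.$$

Expand (5), and group the tuples by the partition of $[k]$ into equal indices. A block of size one contributes at most $\|z\|_1/m\le\|z\|_2$. A block of size $e\ge2$ contributes at most $\sum_i|z_i|^e\le\|z\|_2^e$. There are boundedly many partitions, so (5) holds.

As $k$ is even, Markov's inequality gives failure probability at most $Cm^{-k/Q}=Cm^{-2s-4}$. ∎

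### C. Proofs of Propositions 2 and 3

*Proposition 2.* Put $N_\ell=|A\cap S_\ell|$. This sequence is nondecreasing and at most $m$.

Fix $1\le\ell<Q$. Choose the polynomial $\pi$ of degree below $q_\ell$ for which

$$\psi=\mathbf 1_{[-w_\ell,w_\ell]}-\pi\,\mathbf 1_{[-w_{\ell-1},w_{\ell-1}]}$$

is orthogonal to all polynomials of degree below $q_\ell$. After rescaling the smaller interval to $[-1,1]$, the coefficients of $\pi$ solve a fixed invertible Gram system. The entries of its right side are at most $2(w_\ell/w_{\ell-1})^{q_\ell}=2m^{2/Q}$. Thus $|\pi|\le Cm^{2/Q}$ on the smaller interval.

Apply Proposition 1 to $\psi/(Cm^{2/Q})$ and $z=\mathbf 1_A$. Outside an event of probability $Cm^{-2s-4}$, for all $1\le\ell<Q$,

$$N_\ell\le Cm^{2/Q}N_{\ell-1}+Cm^{3/Q}\sqrt{N_{\ell+1}}\le\Lambda\max\{N_{\ell-1},\sqrt{N_{\ell+1}}\}. \tag{6}$$

Suppose that $N_\ell\le\Lambda N_{\ell-1}$ for some $1\le\ell<Q$, and take the least such $\ell$. If $\ell=1$, we are done. Otherwise, minimality and (6) give

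$$N_{\ell-1}\le\Lambda\sqrt{N_\ell}\le\Lambda^{3/2}\sqrt{N_{\ell-1}},$$

so $N_1\le N_{\ell-1}\le\Lambda^3$.

If there is no such $\ell$, then (6) gives $N_\ell/\Lambda^2\le(N_{\ell+1}/\Lambda^2)^{1/2}$ for all $1\le\ell<Q$. Iterating yields $N_1\le\Lambda^2m^{2^{1-Q}}\le\Lambda^3$. ∎

*Proposition 3.* Relabel the rows so that $|u_1|\ge\dots\ge|u_m|$, and put $u_{m+1}=0$. The function $\psi(h)=L(h/w_0)\mathbf 1_{|h|\le w_0}$ satisfies the hypotheses of Proposition 1 with $\ell=0$.

Apply Proposition 1 to the $m$ vectors $u\mathbf 1_{[t,m]}$, and Proposition 2 to all integer intervals $[t,t']$. The total failure probability is at most $Cm^{-2s-2}$.

Suppose that no failure occurs. The claim is trivial if $I$ is empty, so let $t=\min I$. Every interval $[t,t']$ meets $I$, and hence $|[t,t']\cap S_1|\le\Lambda^3|[t,t']\cap I|$. Summation by parts gives

$$\|u\|^2_{S_1\cap[t,m]}=\sum_{t'\ge t}(u_{t'}^2-u_{t'+1}^2)\,|[t,t']\cap S_1|\le\Lambda^3\|u\|_I^2 .$$

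Therefore

$$\langle u,x\rangle_I^2=\Big(\sum_{i\ge t}u_i\psi(h_i)\Big)^2\le m^{2/Q}\Lambda^3\|u\|_I^2=m^{14/Q}\|u\|_I^2.\qquad∎$$

### D. Proof of Theorem 1

Fix a subspace $\mathcal U$ of dimension at most $s$. We construct a finite net that works for every $I$.

Put $\mu=\lceil s\sqrt m\rceil$. For each $T\subseteq[m]$ such that restriction maps $\mathcal U$ onto $\mathbb R^T$, and each $z\in\{-\mu,\dots,\mu\}^T$, choose one vector of $\mathcal U$ that restricts to $z$. These vectors form a set $\mathcal N$ of size at most $(m+1)^s(2\mu+1)^s\le m^{2s}$.

Given $I$, consider the functionals $u\mapsto u_i$ on $\mathcal U$, for $i\in I$. Choose among them a basis of their span with maximum volume, indexed by $T\subseteq I$. By Cramer's rule, each of these functionals has coefficients in $[-1,1]$ in this basis.

Let $u\in\mathcal U$ have $\|u\|_I>0$, and scale it so that $\max_{i\in T}|u_i|=\mu$. Rounding its coordinates on $T$ gives $u'\in\mathcal N$ with

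$$\|u-u'\|_I\le s\sqrt m/2\le\|u\|_I/2 .$$

Now take $u$ to maximize $|\langle u,x\rangle_I|/\|u\|_I$, with maximum $\theta$. Then $|\langle u',x\rangle_I|\ge\theta\|u\|_I/2$ and $\|u'\|_I\le3\|u\|_I/2$. So some member of $\mathcal N$ has ratio at least $\theta/3$.

Proposition 3 holds for all of $\mathcal N$ except with probability $Cm^{-2}$. We always have $\theta^2\le\|x\|_I^2\le m$, because $|L|\le1$ on $[-1,1]$. Lemma 1 gives

$$G_s(X)\le9m^{14/Q}+C/m .$$

By (3), $\|X\|_\Omega^2\ge cmw_0\int_{-1}^1L^2\ge cm^{1-4/Q}$. The ratio is at most $Cm^{-1+18/Q}\le m^{-1+\varepsilon}$. Normalize $X$, and append zero columns if $n<m$. ∎

### E. Proofs of Theorem 2 and Corollary 1

*Theorem 2(a).* Orthogonality gives $\|R_{t-1}\|_\Omega^2=\|R_t\|_\Omega^2+\|Z_t\|_\Omega^2$, so $\sum_t\|Z_t\|_\Omega^2\le1$. By (2) and Cauchy–Schwarz,

$$\|R_p\|_\Omega\ge\langle X,R_p\rangle_\Omega\ge1-\sqrt\gamma\sum_{t\le p}\|Z_t\|_\Omega\ge1-\sqrt{\gamma p}.$$

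*Theorem 2(b).* Let $\mathcal D$ be the coordinate subspace of the $P$ new rows. Assume inductively that the frozen vectors span a subspace $\mathcal U\subseteq\mathcal D$ of dimension $p-1<P$.

A vector in $\mathcal U$ yields no improvement. Any other candidate may be taken to be a unit vector $u\perp\mathcal U$. Write $u=(u',u'')$, with $u''$ on the new rows. Every column observes all new rows, so $u$ stays orthogonal to $\mathcal U$ on every column. The decrease in squared residual is therefore

$$2\gamma\|u''\|^2+\sum_{j\le n}\frac{\langle u',X_{:,j}\rangle_{I_j}^2}{\|u''\|^2+\|u'\|_{I_j}^2},$$

where $I_j$ refers to the original mask.

If $u'\ne0$, then $\|u'\|_{I_j}\le\|u'\|$ and $\|u\|=1$ show that the denominator is at least $\|u'\|_{I_j}^2/\|u'\|^2$. Since $G_1(X)\le\gamma$, the decrease is at most $2\gamma\|u''\|^2+\gamma\|u'\|^2$. Its maximum is thus $2\gamma$, attained exactly when $u'=0$. This completes the induction. ∎

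*Corollary 1.* We use the standard greedy recursion [8], [19]. Replacing $X$ by its best scalar multiple preserves (4), does not increase $\|Y-X\|_\Omega$, and ensures $\|X\|_\Omega\le\|Y\|_\Omega$.

Put $e_p=\|R_p\|_\Omega^2-\|Y-X\|_\Omega^2$. The estimate $M_p$ satisfies $\langle R_p,M_p\rangle_\Omega=0$. Expanding the squared norm of $Y-X=R_p-(X-M_p)$ gives $\langle R_p,X\rangle_\Omega\ge e_p/2$. While the errors are positive, (4) yields

$$e_{p+1}\le e_p-\frac{e_p^2}{8K\|Y\|_\Omega^2},\qquad\text{so}\qquad\frac1{e_{p+1}}\ge\frac1{e_p}+\frac1{8K\|Y\|_\Omega^2}.$$

Since $e_p$ is nonincreasing, the claim follows. ∎

### F. Proof of Theorem 3

Put $N=\lfloor\sqrt m\rfloor$. Index $N^2$ rows by $i=(i_1,i_2)\in[N]^2$, and leave the others zero and unobserved. For $(a,b)\in[0,1]\times[-N,N+1]$, set

$$x_i=i_2-ai_1-b,\qquad I=\{i:|x_i|\le1\}.$$

These columns lie in a space of dimension at most three. We apply Lemma 1 with Lebesgue measure, whose normalization does not affect the ratio. The energy is $2N^2/3$.

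We first bound the discrepancy by the classical Fourier method; compare [13], [14]. Let $\psi(t)=t\mathbf 1_{|t|\le1}$, so that $|\widehat\psi(\zeta)|\le C\min\{|\zeta|,1/|\zeta|\}$. For complex numbers with $|\alpha_i|\le1$, put

$$A(\theta,\zeta)=\sum_i\alpha_ie^{-2\pi\mathrm i(\theta i_1+\zeta i_2)},\qquad B(\zeta)=\int_0^1|A(\theta,\zeta)|^2d\theta .$$

The function $B$ has period one and integral at most $N^2$ over a period. By Plancherel's theorem in $b$ and periodicity in $\theta$,

$$\begin{aligned}\iint\Big|\sum_i\alpha_i\psi(x_i)\Big|^2db\,da&=\int_{\mathbb R}|\widehat\psi(\zeta)|^2\int_0^1|A(-a\zeta,\zeta)|^2da\,d\zeta\\&\le\int_{\mathbb R}|\widehat\psi(\zeta)|^2\Big(1+\frac1{|\zeta|}\Big)B(\zeta)\,d\zeta\le CN^2 .\end{aligned}$$

Cauchy–Schwarz now gives

$$\iint\Big|\sum_i\alpha_i\psi(x_i)\Big|\,db\,da\le CN^{3/2}. \tag{7}$$

Next, fix any real $u$. Let $v=v(a,b)$ be its least squares coefficient, and put $z_i=u_iv$. The energy removed is $\Gamma=\iint\langle x,z\rangle_I=\iint\|z\|_I^2$.

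The function $\phi(t)=t/(1+t^2)$ satisfies $|t-\phi(t)|\le t^2/2$. Since $|x_i|\le1$ on $I$,

$$\Gamma/2\le\iint\sum_i\psi(x_i)\phi(u_iv).$$

For $t\ne0$, we have $\phi(t)=\frac12\operatorname{sgn}(t)\operatorname{sech}(\log|t|)$. Moreover, $\operatorname{sech}$ is the characteristic function of a real random variable $\omega$. Thus

$$\phi(u_iv)=\tfrac12\,\mathbb E_\omega\big[\operatorname{sgn}(u_i)|u_i|^{\mathrm i\omega}\cdot\operatorname{sgn}(v)|v|^{\mathrm i\omega}\big].$$

Both factors have modulus at most one. By (7), $\Gamma\le CN^{3/2}$. Dividing by the energy gives $CN^{-1/2}\le Cm^{-1/4}$. ∎

### G. Proof of Theorem 4(a)

After a generic rotation of a rank-two factorization, $X_{ij}=\alpha_i\beta_j(t_i-b_j)$ for some real numbers. Below, $t$ and $b$ range over the finite sets $\{t_i\}$ and $\{b_j\}$.

*Step 1: Gluing.* Call a family of disjoint intervals *separated* if the distance between any two is at least the length of the shorter. Suppose that each $J$ in such a family supports functions $u_J,v_J$ with $|u_J(t)v_J(b)|\le|t-b|$. We claim that there are $\lambda_J>0$ for which

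$$u=\sum_J\lambda_Ju_J,\quad v=\sum_J\lambda_J^{-1}v_J\qquad\text{satisfy}\qquad|u(t)v(b)|\le3|t-b|. \tag{8}$$

Add the intervals in order of decreasing length. Let $u,v$ be the current functions and $J$ the next interval. For $t,b\in J$ and $t',b'$ in earlier intervals, both $d_1=|t-b'|$ and $d_2=|t'-b|$ are at least $|J|$. Hence $|t'-b'|\le3\max\{d_1,d_2\}$, and

$$|u_J(t)v(b')|\,|u(t')v_J(b)|\le3|J|\,|t'-b'|\le9d_1d_2 .$$

So the maxima of $|u_J(t)v(b')|/d_1$ and of $|u(t')v_J(b)|/d_2$ have product at most $9$. A suitable $\lambda_J$ makes both at most $3$, proving (8).

Now multiply both $u_J$ and $v_J$ by a random sign, independently for each $J$. This preserves (8), and the expected outer product is $\sum_Ju_Jv_J^T$.

*Step 2: Separation.* Every finite family of disjoint intervals splits into three separated families. Indeed, on each side of $J$, at most one interval of length at least $|J|$ lies at distance below $|J|$. Greedy coloring by decreasing length therefore uses at most three colors.

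*Step 3: Decomposition.* Start with a bounded open interval containing all $t_i$ and $b_j$. Split each interval that contains some $t_i$ into two open intervals, at a median $\tau$ chosen among those points. Splitting occurs on at most $\log_22m$ levels.

For each pair $(t,b)$, exactly one interval $J$ contains both points and has its splitting point in the closed segment between them. On $J\times J$, the function $(t-b)\mathbf 1[\tau\text{ lies in that segment}]$ equals

$$(t-\tau)_+\mathbf 1_{b\le\tau}+\mathbf 1_{t\ge\tau}(\tau-b)_+-(\tau-t)_+\mathbf 1_{b\ge\tau}-\mathbf 1_{t\le\tau}(b-\tau)_+ .$$

Each of these four terms is an outer product bounded in modulus by $|t-b|$.

Apply Step 1 for each level, color and term, and restore the factors $\alpha_i\beta_j$. This writes $X$ as a sum of at most $12\log_22m$ averages of outer products $Z$ with $|Z_{ij}|\le3|X_{ij}|$. By (2), each has $|\langle R,Z\rangle_\Omega|\le3\|X\|_\Omega\sqrt{G_1(R)}$. Summing proves (4). ∎

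### H. Proof of Theorem 4(b)

For a fixed set $T$ of entries, Chernoff's bound gives

$$\rho|T|/2-B\le|\Omega\cap T|\le2\rho|T|+B \tag{9}$$

except with probability $2e^{-B}$. By a union bound, except with probability $1/(2n)$, all rectangles satisfy

$$|\Omega\cap(A\times A')|\le2\rho|A||A'|+C(|A|+|A'|)\log n. \tag{10}$$

Put $\nu=\rho/(C_0\log^2n)$, for a large constant $C_0$. Call a matrix *flat* if every vector $y$ in its row space or column space satisfies $\max_iy_i^2\le\nu\|y\|_2^2$.

*Step 1: Flat matrices.* We show that, outside a further event of probability $1/(2n)$, all flat $Z$ satisfy

$$c\rho\|Z\|_F^2\le\|Z\|_\Omega^2\le C\rho\|Z\|_F^2. \tag{11}$$

The argument is a covering estimate in the style of [18], using the sign sketches of [17].

Normalize $\|Z\|_F=1$. The existence of such a flat matrix forces $\nu\ge1/n$. A compact SVD $Z=U\Sigma V^T$ gives

$$Z_{ij}=\langle(U\Sigma)_i,V_j\rangle=\langle U_i,(V\Sigma)_j\rangle,\qquad\|U_i\|^2,\|V_j\|^2\le\nu,$$

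where subscripts denote rows. Each row and each column of $Z$ thus has two associated vectors.

Fix a power of two $\tau\in(1/(8n),\sqrt\nu]$. Call a row or column of $Z$ with norm $\alpha$ *active* if $\alpha\sqrt\nu\ge\tau$. Inactive rows and columns have entries below $\tau$ in modulus.

Draw one sequence of independent standard Gaussian vectors. For each active row or column, record:

- its index and the integer $\kappa=\lceil C\nu\alpha^2\tau^{-2}\log n\rceil$;
- the norms of its two associated vectors, to accuracy $1/(100n)$;
- the signs of their inner products with the first $\kappa$ Gaussian vectors.

At most $2\nu/\tau^2$ rows and columns are active, and their squared norms sum to at most two. So the record has at most $C\nu\tau^{-2}\log n$ bits.

The signs of two vectors disagree with probability equal to their angle divided by $\pi$. For an active row and column, use the first expression for $Z_{ij}$ if the row has the smaller $\kappa$, and the second otherwise. Estimate the angle from that many signs, and then estimate $Z_{ij}$ using the recorded norms. By Hoeffding's inequality, some choice of the Gaussian vectors makes every angle error at most $\pi\sqrt{2\log n/\kappa}$. Every estimate then has error below $\tau/2$.

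Let $T_\tau$ consist of the entries whose estimate has modulus at least $3\tau/2$. It is determined by the record alone, and

$$\{|Z_{ij}|\ge2\tau\}\subseteq T_\tau\subseteq\{|Z_{ij}|\ge\tau\}.$$

A union bound over all records and the $O(\log n)$ levels gives (9) for every possible $T_\tau$, with $B=C\nu\tau^{-2}\log n$.

Put $f_{ij}=\sum_\tau\tau^2\mathbf 1[(i,j)\in T_\tau]$. The inclusions imply

$$f_{ij}/2\le Z_{ij}^2\le16f_{ij}+1/(4n^2),\qquad\text{and so}\qquad 3/64\le\sum_{i,j}f_{ij}\le2 .$$

Sum (9) with weights $\tau^2$. The total additive error is at most $C\nu\log^2n=C\rho/C_0$. For large $C_0$, we obtain $c\rho\le\sum_\Omega f_{ij}\le C\rho$. Also $|\Omega|\le C\rho n^2$, by (10) and $\nu\ge1/n$. This proves (11).

*Step 2: Thin strips.* Let $E$ be the part of $\Omega$ in a set of at most $r/\nu$ rows, or of at most $r/\nu$ columns. We show that

$$\|R\|_E^2\le Cr\log^3n\;G_1(R). \tag{12}$$

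View $E$ as a bipartite graph. By (10), all its subgraphs have average degree at most $\Delta=Cr\log^2n$. Repeatedly remove all vertices of degree at most $2\Delta$. Each round removes at least half of the remaining vertices. Hence, in some round, the vertices removed on one side carry at least $c\|R\|_E^2/\log n$ of energy on their current edges.

By symmetry, suppose that these vertices are columns. Give $u$ independent random signs on the rows present at the start of that round, and zeros elsewhere. Each such column has $\|u\|_{I_j}^2\le2\Delta$, and $\mathbb E\langle u,R_{:,j}\rangle_{I_j}^2$ equals the energy on its current edges. Now (2) gives (12).

*Step 3: General matrices.* We use the row reweighting theorem of Cohen *et al.* [16]. For a matrix $A$ of rank at most $r$ and any $\nu>0$, it gives a diagonal matrix $W$ with entries in $[0,1]$, at most $r/\nu$ of them different from one, such that all row leverage scores of $WA$ are at most $\nu$. The last condition says that $\max_iy_i^2\le\nu\|y\|_2^2$ on the column space of $WA$.

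Apply it to $X$ and $X^T$ to obtain a flat matrix $X'=W_1XW_2$. Both $|X'|$ and $|X-X'|$ are entrywise at most $|X|$.

Every term in the SVD of $X'$ is flat. Let $\sigma_l$ be its singular values. By (2) and both sides of (11),

$$|\langle R,X'\rangle_\Omega|\le C\sqrt{\rho\,G_1(R)}\sum_l\sigma_l\le C\sqrt{r\rho\,G_1(R)}\,\|X'\|_F\le C\sqrt{r\,G_1(R)}\,\|X\|_\Omega .$$

The matrix $X-X'$ is supported on two strips of the kind in Step 2. Cauchy–Schwarz and (12) give

$$|\langle R,X-X'\rangle_\Omega|\le C\sqrt{r\log^3n\;G_1(R)}\,\|X\|_\Omega .$$

Adding the two estimates proves (4). ∎

### I. Proof of Theorem 5

Use Algorithm 1 with $s=1$. Let $\mathcal P$ be the convex hull of the points $a_i^{\otimes2q_0}$. Its dimension is at most $d^{2q_0}$. The points are distinct and have unit norm, so all $m$ are vertices.

Suppose that $\mathcal P$ is a projection of a polytope with $F<m$ facets. Following [20], choose a preimage of each vertex. Let $z_1,\dots,z_F\in\mathbb R_+^m$ list the facet slacks at these preimages, and let $z_0$ be the all-ones vector.

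For every $g$, the linear function $\langle g^{\otimes2q_0},\cdot\rangle$ is nonnegative on $\mathcal P$. By Farkas' lemma, its vector of values $(h_i^{2q_0})_i$ is a nonnegative combination of $z_0,\dots,z_F$.

For each $l$, order $[m]$ by decreasing entries of $z_l$. Proposition 2 holds for all initial segments of all these orders, except with probability $Cm^{-4}$.

Put $H=\{i:w_1/2\le|h_i|\le w_1\}$. By (3), $\mathbb E|H|\ge cmw_1$. Since $|H|\le m$, after decreasing $c$ the event $|H|\ge cmw_1$ has probability at least $cw_1>Cm^{-4}$. Fix $g$ for which both events occur.

For each order, mark the first $\lfloor\Lambda^3\rfloor$ elements of $S_1$, or all of them if there are fewer. Let $E$ be the set of all marked elements. Every initial segment $A$ then satisfies

$$|A\cap(S_1\setminus E)|\le\Lambda|A\cap S_0|,$$

because the left side is zero when $|A\cap S_1|\le\Lambda^3$.

Each $z_l$ is a nonnegative combination of indicators of its initial segments. It follows that

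$$\sum_{i\in S_1\setminus E}h_i^{2q_0}\le\Lambda\sum_{i\in S_0}h_i^{2q_0}\le\Lambda m\,w_0^{2q_0}=\Lambda m^{-3}w_1^{2q_0}.$$

A single element of $H\setminus E$ would contribute at least $4^{-q_0}w_1^{2q_0}$, which is impossible for large $m$. Hence $H\subseteq E$, and

$$F+1\ge cmw_1/\Lambda^3\ge cm^{1-16/Q}.$$

Since $16/Q<\varepsilon$, we obtain $F\ge m^{1-\varepsilon}$ for large $m$. ∎
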